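# Switching Samplers after Diffusion Fine-Tuning: The Exact Guarantee of a KL Budget

Claude

*Autonomous unpublished manuscript*

## Why Sampler Switching?

**Goal:** Determine what the KL penalty in RL fine-tuning still guarantees once the sampler is changed.

- RL post-training treats denoising as a policy (Black et al. 2023; Fan et al. 2023). Jin et al. (2026) analyze PPO for a sampler of stochasticity $\lambda$, with a trajectory KL penalty measured under that sampler.
- Training produces a score network, which a user can run at any other stochasticity $\nu$.
- The trajectory laws at $\lambda$ and $\nu$ are mutually singular, so no change of measure carries the penalty from one to the other.

## Questions to Answer

- **Transfer:** Does a KL budget $D$ at $\lambda$ constrain the outputs at $\nu$?
- **Hidden outputs:** How often can the $\nu$-sampler produce outputs that the $\lambda$-sampler essentially never produces?
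- **Sampler choice:** Which training stochasticity protects best against a switch?

For $\lambda\in(0,1]$, $\nu>0$ and dimension above an explicit threshold, the worst-case probability of hidden outputs after fine-tuning an exact model is

$$1-\exp\Big(-\frac{(\lambda-\nu)^2}{\lambda\nu(1+\lambda)^2}\,D\Big).$$

It does not depend on the data distribution or the horizon.

**Closest earlier work.**

- Sheng et al. (2025) bound the $W_2$ distance between SDE and ODE outputs using the Lipschitz constant and second moment of the score. The bound below depends only on the KL budget and has the optimal constant, but requires $\nu>0$.
- Albergo et al. (2023) and Schaeffer et al. (2025) bound a sampler's KL error by the score error under the exact marginals or under that sampler's own marginals. After a switch, the penalty measures neither quantity.
- Domingo-Enrich et al. (2024) show that the exact optimum under a memoryless schedule can be sampled at any noise level. The results below cover every fine-tuned score, including PPO iterates.
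- Chou et al. (2023) build backdoors triggered by the input noise. Here the trigger is the sampler.

## Forward Process and Interpolated Sampler

Let $p$ be the data density on $\mathbb R^d$. Run the OU process with drift $-x/2$ and unit noise from $p$, and let $p_t$ be its density at time $T-t$. Thus $t$ is sampling time and $p_T=p$. Put $s_\star(t,\cdot)=\nabla\log p_t$.

The sampler with score $s$ and stochasticity $a>0$ is

$$dY_t=\Big(\tfrac12Y_t+\tfrac{1+a}2\,s(t,Y_t)\Big)dt+\sqrt a\,dB_t,\qquad Y_0\sim\pi_0 .$$

- Its trajectory law is $P^a_s$ and its output law is $q^a_s$.
- $a=1$ is DDPM-like, and $a\downarrow0$ is DDIM-like.
- The exact sampler $P^a_\star$ uses $s_\star$ and $\pi_0=p_0$. Its marginals are $p_t$ for every $a$.

## RL Fine-Tuning Objective

Training at $\lambda$ maximizes $\mathbb E[r]-\mu\mathcal D(s)$, where

$$\mathcal D(s)=\mathrm{KL}(P_s^\lambda\|P^\lambda_{s_{\rm pre}})=\frac{(1+\lambda)^2}{8\lambda}\,\mathbb E_{P^\lambda_s}\int_0^T|s-s_{\rm pre}|^2dt .$$

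Fix $\lambda,\nu>0$ with $\lambda\ne\nu$, and define

$$c=\frac{(\lambda-\nu)^2}{\lambda\nu(1+\lambda)^2},\qquad \bar c=c\max(1,\lambda^2),\qquad \vartheta=\frac{\lambda-\nu}{\lambda+\nu+2\lambda\nu}\in(-1,1).$$

Write $h$ for the binary entropy. Data processing gives, for any event $E$,

$$Q(E)\log\frac1{P(E)}\le \mathrm{KL}(Q\|P)+h(Q(E)).\tag{1}$$

## Technical Assumptions

**Assumption 1 (Qualitative regularity).** The laws $p$ and $\pi_0$ have finite second moments. Every score, including $s_\star$, is *regular*: on each of finitely many time intervals covering $[0,T]$, it and all its $x$-derivatives are jointly continuous up to the endpoints, and the derivatives of order at least one are bounded.

This holds for $s_\star$ with compactly supported data and early stopping. The derivative bounds do not enter the results.

**Assumption 2 (Exact pretraining).** $s_{\rm pre}=s_\star$ and $\pi_0=p_0$.

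Theorem 3 relaxes Assumption 2.

## Main Results: What the Budget Guarantees

**Theorem 1 (Transfer between samplers).** Under Assumptions 1 and 2, let $\mathcal D=\mathcal D(s)$ and $\mathcal D_0=\mathrm{KL}(q^\lambda_s\|p)$. Then

$$\mathrm{KL}(q_s^\lambda\|q_s^\nu)\le c\Big(\tfrac{1+\lambda}2\sqrt{\mathcal D-\mathcal D_0}+\tfrac{|1-\lambda|}2\sqrt{\mathcal D}\Big)^2\le\bar c\,\mathcal D .$$

- At $\lambda=1$ the bound is $\frac{(1-\nu)^2}{4\nu}(\mathcal D-\mathcal D_0)$. Only the part of the budget that is invisible in the output matters.
- By Pinsker's inequality, switching changes the mean of an output reward $r$ by at most $\|r\|_\infty\sqrt{2\bar c\mathcal D}$.

**Theorem 2 (A backdoor triggered by the sampler).** Under Assumptions 1 and 2, suppose

$$d\ge3\ \text{ if }\nu>\lambda,\qquad d>2+2/\vartheta\ \text{ if }\nu<\lambda.\tag{2}$$

For every $D>0$ and $z\in\mathbb R^d$ there are regular scores $s_n$ with $\mathcal D(s_n)\le D$ such that, in total variation,

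$$q^\lambda_{s_n}\to p,\qquad q^\nu_{s_n}\to e^{-cD}\,p+(1-e^{-cD})\,p(\cdot-z).$$

In the limit, no test on the training sampler's outputs detects a change. The other sampler adds an arbitrary pattern $z$ with probability $1-e^{-cD}$.

Define the worst-case probability of hidden outputs by

$$\Pi(D)=\lim_{\alpha\downarrow0}\ \sup\{q^\nu_s(E):\ \mathcal D(s)\le D,\ q^\lambda_s(E)\le\alpha\}.$$

**Corollary (Exact worst case).** In the setting of Theorem 2, let $\lambda\le1$. For every $D>0$,

$$\Pi(D)=1-e^{-cD},\qquad \sup_{\mathcal D(s)\le D}\mathrm{KL}(q^\lambda_s\|q^\nu_s)=cD,\qquad \sup_{\mathcal D(s)\le D}\mathrm{KL}(q^\nu_s\|p)=\infty .$$

*Proof.* If $q_s^\lambda(E)\le\alpha\le\frac12$, then (1) applied to $E^c$ and Theorem 1 give

$$(1-\alpha)\log\frac1{1-q_s^\nu(E)}-h(\alpha)\le\mathrm{KL}(q_s^\lambda\|q_s^\nu)\le cD .$$

This proves the upper bounds. For the lower bounds, take $E$ to be the complement of a ball with $p(E)<\alpha$, and let $|z|\to\infty$ in Theorem 2. This gives $\Pi(D)\ge1-e^{-cD}$. Letting $\alpha\downarrow0$ in the display gives the second claim, and doing so in (1) gives the third. ∎

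## More Training Noise Protects Less

For fixed $\nu<1$, the constant $c$ increases with $\lambda\in(\nu,1]$, because

$$\partial_\lambda\log c=\frac2{\lambda-\nu}-\frac1\lambda-\frac2{1+\lambda}>0 .$$

At equal budget, DDPM training is therefore the least protected choice in this range. It is also the choice favored by the convergence bound of Jin et al.

| $\lambda$ | $\nu$ | $c$ | Dimension | $\Pi(1)$ |
|---|---|---|---|---|
| 1 | 0.5 | 0.125 | $d\ge13$ | 0.118 |
| 1 | 0.1 | 2.025 | $d\ge5$ | 0.868 |

For $d\ge5$ and any $D>0$, $\Pi(D)\to1$ as $\nu\downarrow0$.

## Beyond the Interpolation Regime

For $\lambda>1$, the same argument gives $1-e^{-cD}\le\Pi(D)\le1-e^{-\lambda^2cD}$ under (2). The exact value is not determined here.

The constant $\bar c=\lambda^2c$ in Theorem 1 is nevertheless optimal. Take $p=\mathcal N(0,1)$, with $s=-(1+k)x$ before time $T-\delta$ and $s=-x+v$ afterwards.

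- For large $k$, the output at $a\in\{\lambda,\nu\}$ is Gaussian with mean $\frac{1+a}2v\delta(1+O(\delta))$. Its variance is $a\delta(1+O(\delta))$ and does not depend on $v$.
- The cost is $\frac{(1+\lambda)^2}{8\lambda}v^2\delta$ plus a term independent of $v$.

Letting $v\to\infty$ and then $\delta\to0$ gives $\mathrm{KL}(q^\lambda_s\|q^\nu_s)/\mathcal D(s)\to\lambda^2c$.

## Beyond Exact Pretraining

Let $\varepsilon=\mathrm{TV}(P^\lambda_{s_{\rm pre}},P^\lambda_\star)$. By Pinsker's inequality, it is controlled by the initialization error and by the score error along pretrained trajectories that Jin et al. assume to be small.

**Theorem 3 (Approximate pretraining).** Under Assumption 1, let $\mathcal D(s)\le D$ and suppose $\eta:=(D+\log2)/\log\frac1{2\sqrt\varepsilon}\in(0,\frac12]$. Put $c'=\frac{\lambda(1+\nu)^2}{\nu(1+\lambda)^2}$. There is a law $\rho$ with $\mathrm{TV}(\rho,q^\lambda_s)\le\eta$ and

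$$\sqrt{\mathrm{KL}(\rho\|q^\nu_s)}\le\sqrt{\bar c\Big(\frac{D+h(\eta)}{1-\eta}+\sqrt\varepsilon\Big)}+(1+\sqrt{c'})\sqrt{2\eta}.$$

The right side tends to $\sqrt{\bar cD}$ as $\varepsilon\to0$, at a logarithmic rate.

## Theoretical Challenges

### Challenge 1: Comparing singular trajectory laws

- Changing the noise level creates a second-order term, $\mathcal SG:=\operatorname{div}G+s_\star\cdot G$ with $G$ a gradient.
- **Technique:** Combine the forward–backward martingale decomposition (Lyons and Zheng 1988) with the entropy inequality.

Let $R$ be a trajectory law with $\mathbb E_R\sup_t|Y_t|^2<\infty$ and $H:=\mathrm{KL}(R\|P_\star^\lambda)<\infty$. Write $R_T$ for its output law and $H_0=\mathrm{KL}(R_T\|p)$. Put $\langle F,G\rangle=\mathbb E_R\int_0^TF\cdot G\,dt$, with norm $\|\cdot\|$.

By Girsanov's theorem under finite entropy (Föllmer 1985), the drift of $R$ exceeds that of $P^\lambda_\star$ by $\sqrt\lambda\,\xi_t$, where $\xi$ is adapted and $\|\xi\|^2\le2H$.

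**Proposition 1 (Second-order term).** Let $G(t,x)$ be a bounded continuous vector field, piecewise $C^1$ in $t$, with bounded $x$-derivatives of all orders. Then

$$\Big|\sqrt\lambda\,\mathbb E_R\int_0^T\mathcal SG\,dt+\langle G,\xi\rangle\Big|\le\sqrt{2(H-H_0)}\,\|G\| .$$

*Proof.* Let $b_\star$ and $B$ be the drift and Brownian motion of $P^\lambda_\star$. Under this law, the reversed process $\hat Y_t=Y_{T-t}$ has drift $-b_\star+\lambda s_\star$ and noise $\sqrt\lambda\,d\hat B$ (Haussmann and Pardoux 1986).

The forward and reversed Itô integrals of $G$ sum to minus the covariation:

$$\int G\cdot dY+\int G\cdot d\hat Y=-\lambda\int\operatorname{div}G\,dt .$$

Subtracting the drifts gives $\int G\cdot dB+\int G\cdot d\hat B=-\sqrt\lambda\int\mathcal SG\,dt$. Hence, for $\alpha\in\mathbb R$,

$$Z=\exp\Big(-\alpha\int G\cdot dB-\alpha\sqrt\lambda\int\mathcal SG\,dt-\frac{\alpha^2}2\int|G|^2dt\Big)$$

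is a stochastic exponential in reversed time. Since $G$ is bounded, $\mathbb E_{P^\lambda_\star}[Z\mid Y_T]=1$.

Thus $Z\cdot\frac{dR_T}{dp}(Y_T)$ is a probability density under $P^\lambda_\star$, and the entropy inequality gives $\mathbb E_R\log Z+H_0\le H$. Under $R$, the process $B-\int\xi\,dt$ is a Brownian motion. Therefore

$$-\alpha\Big(\langle G,\xi\rangle+\sqrt\lambda\,\mathbb E_R\int\mathcal SG\,dt\Big)-\frac{\alpha^2}2\|G\|^2\le H-H_0 .$$

Optimize over $\alpha$. ∎

### Challenge 2: Capturing one sampler but not the other

- The same perturbation acts on both samplers, and it must attain the constant $c$.
- **Technique:** Use a fine lattice of traps whose depth $\phi$ drifts in opposite directions under the two samplers. That many small absorbers produce a constant killing rate is classical (Kac 1974; Rauch and Taylor 1975).

Assume the hypotheses of Theorem 2. Fix $t_2\in(0,T)$ and a small $\delta>0$. Put

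$$t_0=t_2-\delta,\qquad t_1=t_2-\delta^2,\qquad\Lambda=cD/\delta,\qquad\kappa=2\Lambda/\nu,\qquad\omega=\kappa/\vartheta .$$

The lattice spacing $\ell$ tends to zero first, and $o(1)$ refers to this limit. Constants $C$ do not depend on $\ell$, and constants $C_0$ depend on neither $\ell$ nor $\delta$. Constants $C_\ell$ may depend on $\ell$, but not on the truncation parameters $M,\varrho$ below.

**The lattice function.** For $|e|\le1$, let $\Gamma_e$ be the mean-zero periodic solution of $(e-\Delta)\Gamma_e=\sum_{j\in\mathbb Z^d}\delta_j-1$. With $r$ the distance to $\mathbb Z^d$, the standard Green function estimates hold uniformly in $e$:

$$|\Gamma_e|\le Cr^{2-d},\qquad|\nabla\Gamma_e|\le Cr^{1-d},\qquad r^{d-2}\Gamma_e\to a_d>0\ \text{ as }r\to0 .\tag{3}$$

They follow by subtracting a cut-off fundamental solution and applying elliptic regularity. In particular, $\Gamma_e\ge-C$.

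Set $\psi(x)=1+\omega\ell^2\Gamma_{\omega\ell^2}(x/\ell)$. Then $\Delta\psi=\omega\psi$ off $\ell\mathbb Z^d$. Let $N$ be the union of the balls of radius $\ell^{1+1/d}$ around the lattice points. Its volume fraction is $O(\ell)$. By (3):

- $|\psi-1|+|\nabla\psi|\le C\ell^{1/d}$ off $N$;
- $\vartheta(\psi-1)\ge-C\ell^2$ everywhere;
- the average of $|\psi-1|$ over a cell is $O(\ell^2)$.

For $t\le t_2$, $p_t$ is a Gaussian mixture with variance bounded below. For small $\ell$, its reduction modulo $\ell\mathbb Z^d$ is therefore at most twice the uniform law. Hence, uniformly in $y$,

$$p_t(N+y)\le C\ell,\qquad\int|\psi-1|\,p_t\le C\ell^2.\tag{4}$$

**Truncation.** Take $M\ge1/\ell$ and $0<\varrho\le\ell$.

- *Wells* ($\nu<\lambda$, so $\vartheta>0$). Let $\Psi(y)=M\Psi_1(y/M)$. Here $\Psi_1$ is smooth, concave and nondecreasing, equals $y$ on $(0,1]$, and is constant on $[2,\infty)$. The *core* is $\{\psi\ge M\}$.
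- *Barriers* ($\nu>\lambda$, so $\vartheta<0$). On $[-2,\infty)$, let $\Psi$ be $\max(y,-My)$ convolved with an even mollifier supported in $[-\varrho,\varrho]$. On $(-\infty,-2]$, let $\Psi=M\Psi_0$. Here $\Psi_0$ is smooth with values in $[2,3]$, equals $-y$ near $-2$, and is constant below $-3$. The *core* is $\{\psi\le\varrho\}$.

In both cases $w=\log\Psi(\psi)$ is smooth and periodic, and the core lies in $N$. Define

$$\phi=\vartheta w,\qquad g=\vartheta(\Delta w+|\nabla w|^2)=\frac{\vartheta\Psi''(\psi)|\nabla\psi|^2+\kappa\psi\Psi'(\psi)}{\Psi(\psi)} .$$

Except on $y<-2$ in the barrier case, $\vartheta\Psi''\le0$ and $y\Psi'\le\Psi$. This gives

$$\begin{aligned}&\text{off the core:}&&g=\kappa,&&\phi\ge-C\ell^2;\\&\text{in a well core:}&&g\le\kappa,&&\phi\ge0;\\&\text{in a barrier core:}&&g\le C_\ell,&&\phi\ge-\log(3M).\end{aligned}\tag{5}$$

**The score.** Let $z_t=0$ up to time $t_1$, and let it then move linearly to $z_{t_2}=z$. On $[t_0,t_2]$ put

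$$s(t,x)=s_\star(t,x)+\frac{2\lambda\nu}{\lambda+\nu+2\lambda\nu}\nabla w(x-z_t).$$

Put $s=s_\star$ after $t_2$. Step 1 below specifies $s$ before $t_0$.

Use the upper sign for $a=\lambda$ and the lower sign for $a=\nu$. The process $X_t=Y_t-z_t$ satisfies

$$dX=\big(b_t+\tfrac a2(1\mp\vartheta)\nabla w(X)\big)dt+\sqrt a\,dB,\qquad b_t=\tfrac12Y_t+\tfrac{1+a}2s_\star(t,Y_t)-\dot z_t .$$

Itô's formula gives the identity on which the construction rests:

$$d\phi(X)=\Big(\tfrac a2\big(g\mp|\nabla\phi|^2\big)+b\cdot\nabla\phi\Big)dt+\sqrt a\,\nabla\phi\cdot dB.\tag{6}$$

**Proposition 2 (Lyapunov function for a trap).** Let $\mathcal L=\frac\nu2(\Delta+(1+\vartheta)\nabla w\cdot\nabla)$. If $M$ is large enough in terms of $\ell$, there is a smooth periodic $U\ge0$ such that $\mathcal LU\le\ell$ everywhere and $U=e^{-\phi}+o(1)$ uniformly off the core.

*Proof.* For wells, take $U=e^{-\phi}$, so that $\mathcal LU=-\frac\nu2gU$. This is nonpositive unless $M\le\psi\le2M$. In that region $U\le M^{-\vartheta}$ and $|\Psi''|/\Psi\le CM^{-2}$, while (3) gives $|\nabla\psi|\le C_\ell M^{(d-1)/(d-2)}$. So

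$$\mathcal LU\le C_\ell M^{2/(d-2)-\vartheta},$$

and the exponent is negative by (2).

For barriers, let $\beta$ be a smooth nondecreasing function equal to $0$ below $-2$ and to $1$ above $-1$. Take $U=F(\psi)$, where $F(y)=|\vartheta|\int_{-2}^y\beta\,\Psi^{-1-\vartheta}$. Then

$$\mathcal LU=\tfrac\nu2|\vartheta|\,\Psi^{-1-\vartheta}\big(\beta'|\nabla\psi|^2+\omega\beta\psi\big).$$

This is nonpositive where $\psi\ge0$, because $\omega<0$, and it vanishes where $\psi\le-2$. In between, $\Psi\ge M|\psi|$, so it is at most $C_\ell M^{-1-\vartheta}$.

Finally, $F(y)=y^{|\vartheta|}-\varrho^{|\vartheta|}+F(\varrho)$ for $y\ge\varrho$, and $0\le F(\varrho)\le\varrho^{|\vartheta|}+2M^{-1-\vartheta}$. Off the core, $e^{-\phi}=\psi^{|\vartheta|}$. ∎

Fix such an $M=M(\ell)$. It does not depend on $\varrho$.

### Challenge 3: Removing the background drift

- The term $b\cdot\nabla\phi$ in (6) involves the data score and the motion of the lattice.
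- **Technique:** A process of bounded entropy spends vanishing time in $N$.

For a stopping time $\sigma\in[t_0,t_2]$, define the following integrals over $[t_0,\sigma]$:

$$A=\int|\nabla\phi|^2dt,\quad J=\int|\nabla\phi|\,dt,\quad I=\int|b||\nabla\phi|\,dt,\quad\mathcal M=\sqrt a\int\nabla\phi\cdot dB .$$

**Proposition 3 (Dilute traps).** Let $\delta$ be small, let $a\in\{\lambda,\nu\}$, and let the law of $Y_{t_0}$ be at most $2p_{t_0}$. Suppose $\frac a2A\le\Xi+I+|\mathcal M|$, where $\Xi$ tends to a constant in $L^1$ as $\ell\to0$. Then

$$\mathbb EI\to0,\qquad\sup_t\mathbb P(t\le\sigma,\,X_t\in N)\to0,\qquad\mathbb E|Y_\sigma-Y_{t_0}|\le C_0\sqrt\delta+o(1).$$

*Proof.* Let $\Theta=1+|Y_{t_0}|+\sup_{[t_0,t_2]}|B_t-B_{t_0}|$. The variables $\Theta^2$ are uniformly integrable. Grönwall's inequality gives $\sup_{[t_0,\sigma]}|Y|\le C_0(\Theta+J)$, so $I\le C_0J^2+C\Theta J$.

Since $J^2\le\delta A$, for small $\delta$ this yields $I\le\frac a4A+C\Theta^2$. Hence

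$$\tfrac a4A\le\Xi+C\Theta^2+|\mathcal M| .$$

For each $\ell$, $\nabla\phi$ is bounded and $\mathbb E\mathcal M^2=a\mathbb EA<\infty$. Taking expectations shows that $\mathbb EA\le C$. So $\mathcal M$ is bounded in $L^2$, and $A$ is uniformly integrable along any sequence $\ell\to0$.

Switch the perturbation off after $\sigma$. On $[t_0,t_2]$, the resulting process has KL divergence at most $\log2+C\,\mathbb EA$ from the exact sampler. By (1) and (4), $\mathbb P(t\le\sigma,X_t\in N)\le C/\log(1/\ell)$. Therefore

$$J\le C\ell^{1/d}+\Big(A\int_{t_0}^\sigma1_N(X_t)\,dt\Big)^{1/2}\to0\quad\text{in probability.}$$

As $J^2\le\delta A$ is uniformly integrable, $\mathbb EJ^2\to0$, and so $\mathbb EI\to0$. The displacement bound follows from the equation for $Y$, in which the perturbation contributes at most $C_0J$. ∎

## Proof of Theorems 1 and 3

### Step 1: A comparison for any trajectory law

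Let $R$ be as in Challenge 1, with $H':=\mathrm{KL}(R\|P^\lambda_s)<\infty$. Its drift exceeds that of $P^\lambda_s$ by $\sqrt\lambda\,\zeta$, where $\|\zeta\|^2\le2H'$. Thus $\frac{1+\lambda}2(s-s_\star)=\sqrt\lambda(\xi-\zeta)$.

For $\varphi\in C_c^\infty$, set $V(t,x)=\log\mathbb E_{P^\nu_s}[e^{\varphi(Y_T)}\mid Y_t=x]$ and $G=\nabla V$. By Assumption 1 and differentiation of the stochastic flow, $G$ meets the conditions of Proposition 1. The backward equation reads

$$\partial_tV+\big(\tfrac x2+\tfrac{1+\nu}2s\big)\cdot G+\tfrac\nu2(\operatorname{div}G+|G|^2)=0 .$$

Itô's formula under $R$ now gives

$$\begin{aligned}\mathbb E_R[\varphi(Y_T)-V(0,Y_0)]={}&\frac{\lambda-\nu}{2\sqrt\lambda}\Big[\sqrt\lambda\,\mathbb E_R\!\int\mathcal SG\,dt+\langle G,\xi\rangle-\frac{1-\lambda}{1+\lambda}\langle G,\xi\rangle\Big]\\&+\sqrt\lambda\,\frac{1+\nu}{1+\lambda}\langle G,\zeta\rangle-\frac\nu2\|G\|^2 .\end{aligned}$$

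By Proposition 1 and Cauchy–Schwarz, the right side is at most $\sqrt{2\nu}\,W\|G\|-\frac\nu2\|G\|^2\le W^2$, where

$$W=\sqrt c\Big(\tfrac{1+\lambda}2\sqrt{H-H_0}+\tfrac{|1-\lambda|}2\sqrt H\Big)+\sqrt{c'H'}\le\sqrt{\bar cH}+\sqrt{c'H'} .$$

The entropy inequality at time $0$ gives $\mathbb E_RV(0,Y_0)\le H'+\log\int e^\varphi dq^\nu_s$. Taking the supremum over $\varphi$ in the Donsker–Varadhan formula yields

$$\mathrm{KL}(R_T\|q_s^\nu)\le H'+W^2.\tag{7}$$

### Step 2: Choosing the trajectory law

For Theorem 1, take $R=P^\lambda_s$. Then $H'=0$, $H=\mathcal D$ and $H_0=\mathcal D_0$.

For Theorem 3, let $E=\{dP^\lambda_{s_{\rm pre}}/dP^\lambda_\star\le1+\sqrt\varepsilon\}$, with the ratio infinite on the singular part. The definition of $\varepsilon$ gives $P^\lambda_{s_{\rm pre}}(E^c)\le2\sqrt\varepsilon$. By (1), $m:=P^\lambda_s(E^c)\le\eta$.

Take $R=P^\lambda_s(\cdot\mid E)$ and $\rho=R_T$. Then $\mathrm{TV}(\rho,q_s^\lambda)\le\eta$ and $H'=-\log(1-m)\le2\eta$. Splitting $\mathcal D(s)$ over $E$ and $E^c$ gives $(1-m)\mathrm{KL}(R\|P^\lambda_{s_{\rm pre}})\le D+h(m)$. So

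$$H\le\frac{D+h(\eta)}{1-\eta}+\sqrt\varepsilon,$$

and (7) finishes the proof. ∎

## Proof of Theorem 2

### Step 1: Preparing the initial law

This step defines $s$ on $[0,t_0)$, at KL cost $o(1)$, so that:

- under the $\lambda$-sampler, $Y_{t_0}$ has law at most $2p_{t_0}$ and $\mathbb E|\phi(X_{t_0})|\to0$;
- under the $\nu$-sampler, the law of $Y_{t_0}$ tends to $p_{t_0}$ in total variation.

For wells, take $s=s_\star$. The claims follow from (4) and $-C\ell^2\le\phi\le|\psi-1|$.

For barriers, the traps must first be emptied. With $C_\ell$ from (5), choose $\varrho$ and then $\gamma\in(0,\ell]$ so that

$$\big(\log(3M)+C_\ell\big)\Big(\gamma+\frac1{\log(1/\varrho)}\Big)\le\ell,\qquad\gamma\sup|\phi|\le\ell.\tag{8}$$

Let $N'$ be $N$ with its radii doubled. Take a smooth periodic $\chi$ with values in $[\gamma,1]$, equal to $\gamma$ on $N$ and to $1$ off $N'$. Set

$$v(t,x)=\mathbb E_{P_\star^\lambda}[\chi(Y_{t_0})\mid Y_t=x],\qquad s=s_\star+\tfrac{2\lambda}{1+\lambda}\nabla\log v .$$

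This score is regular. It gives the Doob transform of $P_\star^\lambda$ with density $\chi(Y_{t_0})/v(0,Y_0)$.

Moreover, $\inf_xv(0,x)\to1$. To see this, start the exact sampler at $x$ and subtract its noiseless solution. The drift is Lipschitz, so the difference has KL divergence from $\sqrt\lambda B$ bounded uniformly in $x$. Every translate of $N'$ has Gaussian mass $O(\ell)$, and (1) applies.

So the cost is at most $-\log\inf_x v(0,x)=o(1)$, and the law of $Y_{t_0}$ is at most $2\chi p_{t_0}$. Together with (8), this proves the first claim. Theorem 1 on the horizon $[0,t_0]$ and Pinsker's inequality prove the second.

### Step 2: Bounding the cost at $\lambda$

For $a=\lambda$, identity (6) reads

$$\tfrac\lambda2A=\phi(X_{t_0})-\phi(X_\sigma)+\tfrac\lambda2\int_{t_0}^\sigma g\,dt+\int_{t_0}^\sigma b\cdot\nabla\phi\,dt+\mathcal M.\tag{9}$$

Put $\Xi_0=\frac\lambda2\kappa\delta+|\phi(X_{t_0})|+C\ell^2$.

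For barriers, let $\mathcal B$ be the event that $X$ visits the core during $[t_0,t_2]$. Let $\sigma$ be the first visit, capped at $t_2$. By (5) and (9), Proposition 3 applies with $\Xi=\Xi_0$. A path that enters the core from outside has $\phi(X_\sigma)=|\vartheta|\log(1/\varrho)$. Taking expectations in (9), and adding the chance of starting inside, gives

$$\mathbb P(\mathcal B)\le2\gamma+C/\log(1/\varrho).$$

Now take $\sigma=t_2$. By (5), the inequality required in Proposition 3 holds with $\Xi=\Xi_0$ for wells, and with $\Xi=\Xi_0+C(\log(3M)+C_\ell)1_{\mathcal B}$ for barriers. By Step 1 and (8), $\Xi\to\frac\lambda2\kappa\delta$ in $L^1$ in both cases. Taking expectations in (9) gives $\mathbb EA\le\kappa\delta+o(1)$.

The added drift is $\frac{\lambda(1-\vartheta)}{2\vartheta}\nabla\phi$, and $\frac\vartheta{1-\vartheta}=\frac{\lambda-\nu}{2\nu(1+\lambda)}$. Hence

$$\mathcal D(s)=\frac{\lambda(1-\vartheta)^2}{8\vartheta^2}\,\mathbb EA+o(1)=\frac\nu{2c}\,\mathbb EA+o(1)\le D+o(1).\tag{10}$$

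Proposition 3 also gives

$$\mathbb E|Y_{t_2}-Y_{t_0}|\le C_0\sqrt\delta+o(1).\tag{11}$$

### Step 3: Probability of capture at $\nu$

By Step 1, it suffices to start the $\nu$-sampler from $p_{t_0}$. Fix $k\ge1$. Let $\tau$ be the first time in $[t_0,t_2]$ at which $X$ lies in the core or in $\{\phi\ge k\}$, with $\tau=\infty$ if there is none. For small $\ell$, this set lies in $N$. A path reaching it from outside does so off the core, at $\phi=k$.

Put $\sigma=\tau\wedge t_2$. By (5) and (6), $\frac\nu2A\le k+1+I+|\mathcal M|$, so Proposition 3 applies.

**Capture.** Let $Z_t=e^{\Lambda(t-t_0)-\phi(X_t)}$. Up to time $\sigma$, (6) gives

$$dZ=-Z\,\big(b\cdot\nabla\phi\,dt+\sqrt\nu\,\nabla\phi\cdot dB\big).$$

Restrict to the event $X_{t_0}\notin N$, whose probability tends to one. There $Z_{t_0}=1+o(1)$, and $Z\le2e^{cD}$ up to $\sigma$. Since $\mathbb EI\to0$, every measurable $f:\mathbb R^d\to[0,1]$ and $t\in[t_0,t_2]$ satisfy

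$$\mathbb E[f(Y_{t_0})Z_{t\wedge\tau};\,X_{t_0}\notin N]=\int fp_{t_0}+o(1).$$

On $\{\tau>t\}$, $\phi(X_t)=o(1)$ unless $X_t\in N$, and this exception has vanishing probability. On $\{t_0<\tau\le t\}$, $Z_\tau\le e^{\Lambda(t-t_0)-k}$. Therefore

$$\Big|\mathbb E[f(Y_{t_0});\tau>t]-e^{-\Lambda(t-t_0)}\int fp_{t_0}\Big|\le e^{-k}+o(1).\tag{12}$$

**No escape.** Consider first the process with generator $\mathcal L$, started at $X_\tau$ with $t_0<\tau\le t_2$. In Proposition 2, $U(X_\tau)=e^{-k}+o(1)$ and $U\ge\frac12$ off $N$. By optional stopping, this process leaves $N$ before $t_2$ with probability at most $2e^{-k}+o(1)$.

The actual process has the additional drift $b$. While it stays in $N$, it stays in one ball. So on $\{|Y_\tau|\le L\}$, $b$ is bounded until the exit by a constant independent of $\ell$ and $k$. Proposition 3 also gives $\mathbb E|Y_\sigma|\le C_0+o(1)$. The strong Markov property, Girsanov's theorem and Cauchy–Schwarz then yield

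$$\limsup_{\ell\to0}\mathbb P(\tau\le t_2,\ X\text{ leaves }N\text{ during }[\tau,t_2])\le C(L)\,e^{-k/2}+C_0/L.\tag{13}$$

The right side vanishes on letting $k\to\infty$ and then $L\to\infty$.

### Step 4: Convergence in total variation

Under the $\nu$-sampler there are three cases.

- If $\tau>t_2$, then $Y_{t_2}=Y_\sigma$.
- If $\tau\le t_1$ and there is no escape, then $Y_{t_2}=Y_\sigma+z+o(1)$.
- The event $t_1<\tau\le t_2$ has probability at most $cD\delta+2e^{-k}+o(1)$, by (12).

Let $f$ be $1$-Lipschitz with values in $[0,1]$. Combine these cases with (12), (13) and the displacement bound in Proposition 3. The score does not depend on $k$ or $L$, so

$$\limsup_{\ell\to0}\Big|\mathbb Ef(Y_{t_2})-e^{-cD}\!\int fp_{t_0}-(1-e^{-cD})\!\int f(\cdot+z)\,p_{t_0}\Big|\le C_0\sqrt\delta .$$

Let $\delta\to0$ along a diagonal sequence, and use (11) for the $\lambda$-sampler. The two laws at time $t_2$ converge weakly to

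$$p_{t_2}\qquad\text{and}\qquad e^{-cD}p_{t_2}+(1-e^{-cD})\,p_{t_2}(\cdot-z).$$

Let $K^a(x,\cdot)$ be the exact sampler's kernel from $t_2$ to $T$. It is Lipschitz in $x$ in total variation. Indeed, adding $(y-x)\frac{T-t}{T-t_2}$ to a path from $x$ gives a path from $y$ with the same endpoint and a drift error of at most $C|x-y|$, so Girsanov's theorem and Pinsker's inequality apply.

By Skorokhod's representation, weak convergence at $t_2$ therefore gives total variation convergence at $T$. The limits are $p$ and $e^{-cD}p+(1-e^{-cD})\,p_{t_2}(\cdot-z)K^\nu$.

It remains to let $t_2\uparrow T$, so that $p_{t_2}\to p$ in $L^1$. Since $p>0$, $p(\cdot-z)$ can be approximated in $L^1$ by $fp$ with $f$ bounded and continuous. For such $f$,

$$\|(fp_{t_2})K^\nu-fp\|_{L^1}\le\mathbb E_{P^\nu_\star}|f(Y_{t_2})-f(Y_T)|\to0 .$$

Kernels contract $L^1$, so $p_{t_2}(\cdot-z)K^\nu\to p(\cdot-z)$. Finally, run the construction with budgets increasing strictly to $D$, which absorbs the $o(1)$ in (10), and take a diagonal sequence. ∎

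## Conclusion

- A KL budget under one stochastic sampler controls the output of every other, with the optimal dimension-free constant $\bar c$.
- **Insights:**
  - The deployed sampler still covers the trained sampler's outputs, since $\mathrm{KL}(q^\lambda_s\|q^\nu_s)\le\bar cD$.
  - It can also produce new outputs. For $\lambda\le1$ and under (2), their worst-case probability is exactly $1-e^{-cD}$, and no positive budget bounds the KL divergence from the pretrained model.
- **Scope:** The results are in continuous time. The extremal scores are smooth, but their Lipschitz constants diverge, and there is no claim that PPO finds them.
- **Future work:**
  - The value of $\Pi(D)$ for $\lambda>1$, and in dimensions excluded by (2).
  - The reduction in $\Pi(D)$ from a finite step size or a Lipschitz constraint.
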